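\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\SV}{\Sigma_{VV}}
\newcommand{\Su}{\Sigma_{Vu}}

\title{\bf A short proof of the limit law for the difference between 2SLS and OLS with many instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This paper gives a short, self-contained derivation of the limiting distribution of the difference between the two-stage least squares (2SLS) and ordinary least squares (OLS) estimators when the number of instruments is proportional to the sample size. That distribution is the subject of the main theorem of \cite{hwy}. One variance formula and one Taylor expansion replace the joint central limit theorem on which their proof depends, and cover weak and strong instruments together. The theorem is false as printed, because it omits a centring term and a covariance term. We find both terms under the original assumptions and show that the stated limits hold exactly when these terms vanish. The null covariance is obtained in closed form for any number of endogenous variables.
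\end{abstract}

\section{Introduction}\label{sec:intro}

When an instrumental variable regression uses a number of instruments $K_n$ proportional to the sample size $n$, the 2SLS estimator is pulled towards OLS \citep{bekker}. If the instruments are also weak, in the sense that the concentration parameter has order $s_n=o(n)$, the two estimators share a probability limit; see \cite{chaoswanson} for this framework. \cite{hwy}, hereafter HWY, use this fact to test the strength of the instruments. Their main result, Theorem~2, asserts a normal limit for the difference of the estimators under both weak and strong instruments.

The difficult part of such a result is a central limit theorem (CLT) for quadratic forms, and the literature offers three main routes. HWY use the joint CLT of \cite{wsy} for seven forms. It is proved by the method of moments, building on the graph enumeration of \cite{baiyao}. The second route, the usual one in econometrics, is the martingale CLT \citep{kp,hhn,chao12}. It orders the observations and so requires an estimate for the triangular part of the weight matrix; \cite{kmwz} is a recent example. The third is the method of \cite{stein}. \cite{chatterjee} treats quadratic forms through a general normal approximation bound, and \cite{solvsten} develops a CLT of this kind for many instruments. Sharp rates for quadratic forms are in \cite{gt}.

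Our contribution is a proof that needs none of these limit theorems. We first reduce the difference of the estimators to a single linear-quadratic form, and absorb its diagonal into its linear part. The form is then affine in the vector contributed by each observation. Expanding in that one vector gives a differential equation for the characteristic function. The random coefficient in the equation is itself a linear-quadratic form, so the variance formula that gives the probability limits also shows that the coefficient is nearly constant. There are no graphs to count, no triangular matrices to estimate and no Stein equation to solve. The only CLT we quote is the Lindeberg--Feller theorem, for one sample mean of the instruments.

The idea of a differential equation for the characteristic function is due to \cite{tikhomirov}, following Stein. Our leave-one-out pairing is a Stein coupling in the sense of \cite{chenrollin}. We claim neither the method nor the normality of linear-quadratic forms as new, only the economy of the argument and the resulting exact form of the HWY theorem.

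That theorem cannot be proved verbatim, since it has counterexamples. Its null statement omits a bias of order $s_n/n$. Both of its parts omit a covariance term involving higher moments of the errors, of a kind known for other estimators from \cite{hhn} and \cite{vanhasselt}. We prove a limit law that includes these terms under the assumptions of HWY, with no condition on leverages, skewness or rates. Their conclusions follow whenever the terms vanish, and fail otherwise.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives the counterexamples, and Section~\ref{sec:con} concludes. The entire proof of the main theorem is in Appendices~\ref{app:1} and~\ref{app:2}.

\textbf{Notations.} The $i$-th row of a matrix $A$, written as a column, is $A_i$, and $\vect$ stacks columns. Vectors carry the Euclidean norm and matrices the operator norm. We write $\ii=\sqrt{-1}$, and $C$ for constants that depend neither on $n$ nor on the instruments.

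\section{Model and assumptions}\label{sec:model}

The model is
\[
y=Y\beta+u,\qquad Y=Z\Pi+V,
\]
where $Y$ is $n\times p$ with $p$ fixed, $Z$ is $n\times K_n$, and the nonrandom matrix $\Pi$ may depend on $n$. Let $P$ be the orthogonal projection onto the column space of $Z$, and put
\[
F=Z\Pi,\qquad W=(V,u),\qquad H_n=F'F/n,\qquad \alpha_n=K_n/n .
\]
The object of study is
\[
\hat\delta=\hat\beta^{2SLS}-\hat\beta^{OLS}=(Y'PY)^{-1}Y'Py-(Y'Y)^{-1}Y'y .
\]
The next two assumptions are those of HWY.

\begin{assumption}\label{a1}
$\alpha_n\to\alpha\in(0,1)$. For a positive non-decreasing sequence $s_n$ with $s_n/n\to\kappa\in[0,\infty)$, the matrix $F'F/s_n$ converges almost surely to a nonrandom positive definite matrix $\Theta$.
\end{assumption}

\begin{assumption}\label{a2}
$Z$ has i.i.d.\ rows and is independent of $W$. The $W_i$ are i.i.d.\ with mean zero, finite fourth moments and covariance matrix $\Sigma$, whose blocks are $\SV$, $\Su$ and $\sigma_u^2$.
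\end{assumption}

As the formulas of HWY presuppose, the law of $W_1$ is fixed, $\SV$ is invertible, and $Z$ has rank $K_n$. We need the last property only with probability tending to one. The weak instrument hypothesis $H_0$ is $\kappa=0$, and the strong instrument hypothesis $H_1$ is $\kappa>0$. In both cases $H_n\to\kappa\Theta$ almost surely.

Under $H_1$ the covariance in HWY contains $\Sigma_1=\Cov\{\vect(F_1F_1')\}$. Assumptions~\ref{a1} and~\ref{a2} make this matrix neither finite nor convergent. In the statements where $\Sigma_1$ appears, and only there, we give it a meaning as follows.

\begin{assumption}\label{a3}
The vector $\zeta=\vect(F_1F_1'-\E H_n)$ satisfies $\E\zeta\zeta'\to\Sigma_1$, and $\E[\|\zeta\|^2;\|\zeta\|>\epsilon\sqrt n]\to0$ for every $\epsilon>0$.
\end{assumption}

This is automatic when $F_1$ has a fixed law with finite fourth moments, which is the setting of the CLT that HWY invoke.

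\section{The difference between 2SLS and OLS}\label{sec:main}

\subsection{Limits and linearization}\label{sec:lin}

We use the index $k=1$ for 2SLS and $k=2$ for OLS, with $\lambda_1=\alpha$ and $\lambda_2=1$. Define
\begin{gather*}
b(\lambda,H)=(H/\lambda+\SV)^{-1}\Su,\qquad \Delta_n(H)=b(\alpha_n,H)-b(1,H),\\
b_k=b(\lambda_k,\kappa\Theta),\qquad \Theta_k=\kappa\Theta+\lambda_k\SV .
\end{gather*}
Four matrices are specified by their action on a $p\times p$ matrix $M$ and a $p$-vector $m$:
\begin{align*}
h_1\vect M&=\Theta_2^{-1}Mb_2-\Theta_1^{-1}Mb_1,\\
h_2\vect(M,m)&=\Theta_1^{-1}\{m-(M+M')b_1\}-\Theta_2^{-1}\{m-(M+M')b_2\},\\
h_3\vect(M,m)&=-\Theta_2^{-1}(m-Mb_2),\\
h_4\vect(M,m)&=\Theta_1^{-1}(m-Mb_1).
\end{align*}
Up to the ordering of coordinates, these are the matrices of the same names in HWY.\footnote{HWY leave $\Theta_1$ and $\Theta_2$ undefined and print $h_4$ with the opposite sign. The sign used here is that of the derivative they compute, and agrees with their relation $g_4=-g_3/\alpha$. We read their $\Sigma_A$ with this misprint corrected.} Under $H_0$, $h_3$ is their $g_3$ and $h_4=-h_3/\alpha$. For a symmetric $n\times n$ matrix $A$, let
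\[
Q(A)=\vect\{V'AW-\tr(A)\,\E V_1W_1'\}.
\]

\begin{theorem}\label{thm:lin}
Under Assumptions~\ref{a1} and~\ref{a2}, $\hat\beta^{2SLS}\pto\beta+b_1$ and $\hat\beta^{OLS}\pto\beta+b_2$. Moreover, $\sqrt n\{\hat\delta-\Delta_n(H_n)\}=L_n+o_p(1)$, where
\[
L_n=n^{-1/2}\{h_2\vect(F'W)+h_3Q(I_n)+h_4Q(P)\}=O_p(1).
\]
\end{theorem}

\subsection{Limiting distribution}\label{sec:clt}

Put $q_i=\vect(V_iW_i'-\E V_1W_1')$ and $\Gamma=\frac12\Cov\{\vect(V_1W_2'+V_2W_1')\}$. In our notation, the remaining covariance blocks of HWY have the limiting values
\[
\Sigma_2=\Sigma\otimes\kappa\Theta,\qquad \Sigma_3=\E q_1q_1',\qquad \Sigma_4=\alpha^2\Sigma_3+\alpha(1-\alpha)\Gamma .
\]
Let
\[
\Omega=h_2\Sigma_2h_2'+h_3\Sigma_3h_3'+\alpha h_3\Sigma_3h_4'+\alpha h_4\Sigma_3h_3'+h_4\Sigma_4h_4' .
\]
Their two asymptotic covariance matrices are then
\begin{align*}
\Sigma_0&=\Omega=-h_3\Sigma_3h_3'+\alpha^{-2}h_3\Sigma_4h_3'&&\text{under }H_0,\\
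\Sigma_A&=h_1\Sigma_1h_1'+\Omega&&\text{under }H_1 .
\end{align*}
The term missing from both is
\[
R_n=v_n\,h_4(\Sigma_3-\Gamma)h_4'+T_n+T_n',
\]
where
\[
v_n=\frac1n\sum_i(P_{ii}-\alpha_n)^2,\qquad
T_n=\frac1n\sum_i h_2\{\E(W_1q_1')\otimes F_i\}(h_3+P_{ii}h_4)' .
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $t\in\mathbb R^p$,
\begin{equation}\label{eq:main}
\E\big[e^{\ii t'\sqrt n\{\hat\delta-\Delta_n(H_n)\}}\,\big|\,Z\big]-e^{-t'(\Omega+R_n)t/2}\pto0 .
\end{equation}
In particular, if $R_n\pto R$ for a nonrandom matrix $R$, the following hold.

(a) Under $H_0$, $\sqrt n\{\hat\delta-\Delta_n(H_n)\}\dto N_p(0,\Sigma_0+R)$. Whether or not $R_n$ converges, the centring satisfies, almost surely,
\begin{equation}\label{eq:bias}
\Delta_n(H_n)=-\frac{s_n}{n}\Big\{\frac{1-\alpha}{\alpha}\,\SV^{-1}\Theta\SV^{-1}+o(1)\Big\}\Su .
\end{equation}

(b) Under $H_1$ and Assumption~\ref{a3}, $\sqrt n\{\hat\delta-\Delta_n(\E H_n)\}\dto N_p(0,\Sigma_A+R)$.
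\end{theorem}

The centring $\Delta_n(\E H_n)$ in (b) is the one used in the proof of HWY. It has their stated form $b_1-b_2+O_p(n^{-1/2})$ when $\alpha_n-\alpha$ and $\E H_n-\kappa\Theta$ are $O(n^{-1/2})$.

Under the null the covariance simplifies. The first formula below extends Corollary~1 of HWY from $p=1$ to every $p$.

\begin{corollary}\label{cor}
Let $e_i=u_i-V_i'\SV^{-1}\Su$ and $\sigma_e^2=\E e_1^2$. Under $H_0$ and Assumptions~\ref{a1} and~\ref{a2},
\[
\Sigma_0=\frac{1-\alpha}{\alpha}\,\sigma_e^2\,\SV^{-1},\qquad
R_n=\frac{v_n}{\alpha^2}\,\SV^{-1}\{\E(e_1^2V_1V_1')-\sigma_e^2\SV\}\SV^{-1}+o_p(1).
\]
\end{corollary}

\subsection{Validity of the uncorrected limits}\label{sec:iff}

The next result shows that the two limits stated by HWY are covered by Theorem~\ref{thm:main} whenever they are true.

\begin{theorem}\label{thm:iff}
Let Assumptions~\ref{a1} and~\ref{a2} hold.

(a) Under $H_0$, $\sqrt n\,\hat\delta\dto N_p(0,\Sigma_0)$ if and only if $R_n\pto0$ and $s_n\Su/\sqrt n\to0$.

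(b) Under $H_1$ and Assumption~\ref{a3}, $\sqrt n\{\hat\delta-\Delta_n(\E H_n)\}\dto N_p(0,\Sigma_A)$ if and only if $R_n\pto0$.
\end{theorem}

\begin{remark}
For normal errors $\Sigma_3=\Gamma$ and $\E W_1q_1'=0$, so $R_n=0$ for every design. For general errors, the Cauchy--Schwarz inequality gives $R_n\pto0$ when $v_n\pto0$ and $n^{-1}\sum_iF_i\pto0$. The proof in HWY uses $v_n\to0$ and treats $F_i$ as centred, but neither property follows from i.i.d.\ sampling. Conditions for the first are studied by \cite{ay}.
\end{remark}

\section{Counterexamples}\label{sec:ex}

Take $p=1$. In the basic design the first instrument equals $1$, the others are independent standard normal variables, and $\Pi=(\sqrt{s_n/n},0,\dots,0)'$. Then $F'F/s_n=1$. All four examples satisfy Assumptions~\ref{a1} and~\ref{a2}, and the last two satisfy Assumption~\ref{a3} with $\Sigma_1=0$. The $\varepsilon_i$ are fair signs, independent of each other and of everything else.

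\begin{example}[Moderately weak instruments]
Let $s_n=n^{3/4}$, and let the errors be normal with $\Su\ne0$. Then $H_0$ holds, yet $\sqrt n\,|\hat\delta|\pto\infty$ by Theorem~\ref{thm:lin} and \eqref{eq:bias}.
\end{example}

\begin{example}[Unequal leverages]
Let $s_n=n^{1/4}$, and multiply the rows of $Z$ by independent Bernoulli variables with mean $\pi\in(\alpha,1)$, so that $\Theta=\pi$. Zero rows have zero leverage, so $\liminf v_n\ge(1-\pi)\alpha^2$ almost surely. Let $V_i\sim N(0,1)$ and $u_i=\varepsilon_iV_i$. There is no bias, but $R_n=2v_n/\alpha^2+o_p(1)$ stays away from zero.
\end{example}

\begin{example}[Skewed errors]
In the basic design let $s_n=n$, let $V_i$ be a fair sign, and let $u_i=\varepsilon_i(1+V_i)$. Then $b_1=b_2=0$, $h_4(\Sigma_3-\Gamma)h_4'=0$ and $\E V_1u_1^2=2$. Hence
\[
R_n\to4\Big(\frac1{1+\alpha}-\frac12\Big)\Big(\frac{\alpha}{1+\alpha}-\frac12\Big)=-\Big(\frac{1-\alpha}{1+\alpha}\Big)^2\ne0 .
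\]
\end{example}

\begin{example}[Slow convergence of $K_n/n$]
In the basic design let $s_n=n$, $\Su\neq0$ and $K_n=\lfloor\alpha n+n^{3/4}\rfloor$ for large $n$. Then $\Delta_n(H_n)-(b_1-b_2)$ has exact order $n^{-1/4}$. By Theorem~\ref{thm:lin}, $\sqrt n(\hat\delta-\Delta)$ diverges for every $\Delta=b_1-b_2+O_p(n^{-1/2})$.
\end{example}

\section{Conclusion}\label{sec:con}

The limit law of the difference between 2SLS and OLS follows from a variance formula and a leave-one-out expansion, with no separate treatment of weak and strong instruments. The corrected statement matters for the test built on it. When $\Su\ne0$, the difference is centred at zero on the $n^{-1/2}$ scale only if $s_n=o(\sqrt n)$. A significant difference therefore does not by itself show that $s_n$ has the order of $n$. We have not examined the jackknife variance estimator of HWY.

\appendix
\section{Proofs of main results}

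\subsection{Proof of Theorem~\ref{thm:lin}}\label{app:1}

We begin with the standard variance formula. It is stated for $(V_i,W_i)$, but holds with the same proof for any i.i.d.\ pairs of centred vectors with finite fourth moments.

\begin{lemma}\label{lem:var}
For nonrandom symmetric matrices $A$ and $\tilde A$, we have $\E Q(A)=0$ and
\[
\E\,Q(A)Q(\tilde A)'=\sum_iA_{ii}\tilde A_{ii}\,\Sigma_3+\sum_{i\ne j}A_{ij}\tilde A_{ij}\,\Gamma,\qquad
\E\,W_iQ(A)'=A_{ii}\,\E W_1q_1' .
\]
In particular, $\E\|Q(A)\|^2\le C\tr A^2$.
\end{lemma}

\begin{proof}
Write $Q(A)=\sum_iA_{ii}q_i+\sum_{i<j}A_{ij}\vect(V_iW_j'+V_jW_i')$. Each summand, like $W_i$, integrates to zero over any one observation that it involves. Terms with different index sets are therefore orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Work on the event $\tr P=K_n$. Let $(A,\lambda)=(P,\alpha_n)$ if $k=1$ and $(A,\lambda)=(I_n,1)$ if $k=2$, and call the corresponding estimator $\hat\beta_k$. Since $AF=F$,
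\begin{equation}\label{eq:split}
n^{-1}Y'A\,(Y,u)=(H_n+\lambda\SV,\ \lambda\Su)+n^{-1/2}U_k,
\end{equation}
where $\sqrt n\vect U_k=\vect(F'V+V'F,\,F'u)+Q(A)$. Lemma~\ref{lem:var} gives $\E(\|U_k\|^2\mid Z)\le C(\tr H_n+1)$. Thus $U_k=O_p(1)$ and $Y'AY/n\pto\Theta_k$.

Multiply \eqref{eq:split} on the right by $(-b(\lambda,H_n)',1)'$. This vector annihilates the first term on the right-hand side and converges to $(-b_k',1)'$. Multiplying on the left by $\sqrt n(Y'AY/n)^{-1}$ gives
\[
\sqrt n\{\hat\beta_k-\beta-b(\lambda,H_n)\}=\Theta_k^{-1}U_k\,(-b_k',1)'+o_p(1).
\]
This yields both probability limits. The difference of the two leading terms is $L_n$, by the definitions of $h_2$, $h_3$ and $h_4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:2}

Asymptotic normality comes from the following lemma.

\begin{lemma}\label{lem:clt}
Let $\eta_1,\eta_2,\dots$ be i.i.d.\ centred vectors with finite covariance $\Psi$, and let $B$ be a fixed symmetric matrix with $\E\|B\eta_1\|^4<\infty$. For each $n$, let $A$ be a nonrandom symmetric $n\times n$ matrix with zero diagonal and $\|A\|\le1$, and let $a_1,\dots,a_n$ be nonrandom vectors. Suppose that $\sum_j\|a_j\|^2=O(n)$ and $\max_j\|a_j\|=o(\sqrt n)$. Then
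\[
S=n^{-1/2}\Big(\sum_ja_j'\eta_j+\sum_{j,l}A_{jl}\,\eta_j'B\eta_l\Big)
\]
satisfies $\E e^{\ii S}-e^{-\sigma^2/2}\to0$, where $\sigma^2=\E S^2$.
\end{lemma}

\begin{proof}
Let $\E_j$ denote integration over $\eta_j$ alone. Put $x_l=B\eta_l$, $r_j=\sum_lA_{jl}x_l$ and
\[
G_j=\frac{\eta_j'(a_j+r_j)}{\sqrt n},\qquad D_j=\frac{\eta_j'(a_j+2r_j)}{\sqrt n},\qquad
\tau_j=\E_j(G_jD_j),\qquad \tau=\sum_j\tau_j .
\]
Then $S=\sum_jG_j$, and neither $r_j$ nor $S-D_j$ involves $\eta_j$. Hence $\E_jG_j=0$ and $\E\tau=\sum_j\E(G_jS)=\sigma^2$.

\emph{Step 1: $\tau$ is nearly constant.} We have
\[
n\tau=\sum_ja_j'\Psi a_j+3\sum_l\Big(\sum_jA_{lj}a_j\Big)'\Psi x_l+2\sum_{j,l}(A^2)_{jl}\,x_j'\Psi x_l .
\]
Since $\|A\|\le1$, the second term has variance at most $C\sum_j\|a_j\|^2$. By Lemma~\ref{lem:var} for the pairs $(x_j,x_j)$, the third has variance at most $C\tr A^4\le Cn$. So $\E|\tau-\sigma^2|\to0$.

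\emph{Step 2: expansion in one observation.} Let $\rho_j=n^{-1/2}(\|a_j\|+2\|r_j\|)$, so that $|G_j|,|D_j|\le\rho_j\|\eta_j\|$. Lemma~\ref{lem:var} with the weight matrix $A_jA_j'$, where $\|A_j\|\le1$, gives $\E\|r_j\|^4\le C$. The conditions on the $a_j$ then give
\begin{equation}\label{eq:rho}
\sum_j\E\rho_j^2=O(1),\qquad \sum_j\E\rho_j^3\to0 .
\end{equation}
For $0\le z\le1$, the relations $\E_jG_j=0$ and $\E_j(G_jD_j)=\tau_j$ give the identity
\[
\E_j\big[(G_j-\ii z\tau_j)e^{\ii zS}\big]
=e^{\ii z(S-D_j)}\,\E_j\big[G_j(e^{\ii zD_j}-1-\ii zD_j)-\ii z\tau_j(e^{\ii zD_j}-1)\big].
\]
Now use $|e^{\ii x}-1-\ii x|\le\min(2|x|,x^2)$ and $|e^{\ii x}-1|\le|x|$. For every $\ell>0$, the modulus of the right-hand side is at most
\[
2\rho_j^2\,\E\big[\|\eta_1\|^2;\|\eta_1\|>\ell\big]+(\ell^3+C)\rho_j^3 .
\]
Take expectations, sum over $j$, and let $n\to\infty$ and then $\ell\to\infty$. By \eqref{eq:rho}, $\E[(S-\ii z\tau)e^{\ii zS}]\to0$ uniformly in $z\in[0,1]$.

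By Step 1 we may replace $\tau$ by $\sigma^2$. So $\phi(z)=\E e^{\ii zS}$ satisfies $\phi'(z)+z\sigma^2\phi(z)\to0$ uniformly on $[0,1]$, and
\[
\phi(1)-e^{-\sigma^2/2}=\int_0^1e^{-\sigma^2(1-z^2)/2}\{\phi'(z)+z\sigma^2\phi(z)\}\,dz\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check the classical fact that no single row dominates:
\begin{equation}\label{eq:max}
\max_j\|F_j\|^2/n\pto0 .
\end{equation}
The variables $f_j=\|F_j\|^2/n$ are i.i.d.\ and their sum tends to $c=\kappa\tr\Theta$. For $z>0$, bounded convergence gives $(\E e^{-zf_1})^n\to e^{-zc}$, that is, $n\E(1-e^{-zf_1})\to zc$. Therefore
\[
n\E(1-e^{-f_1})^2=2n\E(1-e^{-f_1})-n\E(1-e^{-2f_1})\to0 .
\]
So $n\Pr(f_1>\epsilon)\to0$ for every $\epsilon>0$, which proves \eqref{eq:max}.

Given $Z$, the variable $t'L_n$ has the form $S$ of Lemma~\ref{lem:clt}. Take $\eta_j=(W_j',q_j')'$ and $A=P-\operatorname{diag}(P_{11},\dots,P_{nn})$, and read off $a_j$ and $B$ from
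\begin{align*}
a_j'\eta_j&=t'h_2\vect(F_jW_j')+t'(h_3+P_{jj}h_4)q_j,\\
\eta_j'B\eta_l&=\tfrac12\,t'h_4\vect(V_jW_l'+V_lW_j').
\end{align*}
Here $B\eta_1$ is linear in $W_1$, so it has a fourth moment. Also $\|a_j\|\le C(1+\|F_j\|)$, and $\|A\|\le1$ because $P$ and its diagonal both lie between $0$ and $I_n$. Every subsequence has a further subsequence along which \eqref{eq:max} holds almost surely, and along it the lemma applies for almost every realization of the instruments. Hence
\[
\E(e^{\ii t'L_n}\mid Z)-e^{-t'\Cov(L_n\mid Z)t/2}\pto0 .
\]

To compute the covariance, note that $\Cov\{\vect(F'W)\mid Z\}=n\Sigma\otimes H_n$ and that, when $\tr P=K_n$,
\[
\frac1n\sum_iP_{ii}=\alpha_n,\qquad \frac1n\sum_iP_{ii}^2=\alpha_n^2+v_n,\qquad
\frac1n\sum_{i\ne j}P_{ij}^2=\alpha_n(1-\alpha_n)-v_n .
\]
Lemma~\ref{lem:var} now gives $\Cov(L_n\mid Z)=\Omega+R_n+o_p(1)$, with $T_n$ the conditional covariance between the first term of $L_n$ and the other two. The $o_p(1)$ remainder in Theorem~\ref{thm:lin} changes the conditional characteristic function by $o(1)$ in $L^1$. This proves \eqref{eq:main}.

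For (a), take expectations in \eqref{eq:main} and apply L\'evy's continuity theorem. Formula \eqref{eq:bias} follows from the identity
\[
\Delta_n(H)=(1-1/\alpha_n)(H/\alpha_n+\SV)^{-1}H(H+\SV)^{-1}\Su .
\]

For (b), Assumption~\ref{a3} and the Lindeberg--Feller theorem give $\sqrt n\vect(H_n-\E H_n)\dto N(0,\Sigma_1)$. In particular, $\E H_n\to\kappa\Theta$. The map $b$ is smooth near $(\lambda_k,\kappa\Theta)$, and its derivative in $H$ at that point is $M\mapsto-\Theta_k^{-1}Mb_k$. Thus
\[
J_n:=\sqrt n\{\Delta_n(H_n)-\Delta_n(\E H_n)\}\dto N_p(0,h_1\Sigma_1h_1').
\]
As $J_n$ is a function of $Z$, we may multiply \eqref{eq:main} by $e^{\ii t'J_n}$ and take expectations. The characteristic function of $\sqrt n\{\hat\delta-\Delta_n(\E H_n)\}$ then tends to $e^{-t'(\Sigma_A+R)t/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Under $H_0$ we have $h_3\vect(V_iW_j')=-\SV^{-1}V_ie_j$ and $\E V_1e_1=0$. Therefore
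\[
h_3\Gamma h_3'=\sigma_e^2\SV^{-1},\qquad h_3\Sigma_3h_3'=\SV^{-1}\E(e_1^2V_1V_1')\SV^{-1}.
\]
It remains to note that $\Sigma_0=\alpha^{-1}(1-\alpha)h_3\Gamma h_3'$, that $h_4=-h_3/\alpha$, and that $\|T_n\|\le C(\tr H_n)^{1/2}\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main} with $R=0$. For necessity, we first show that $R_n$ is asymptotically nonrandom. It is a fixed linear function of the three averages $v_n$, $n^{-1}\sum_jF_j$ and $n^{-1}\sum_jP_{jj}F_j$. Discarding the terms with $\|F_j\|>n^{1/4}$ from the last two changes them by at most $n^{-1/4}\tr H_n\to0$.

We have $P_{jj}=\sup_x(Z_j'x)^2/\|Zx\|^2$, with $0/0=0$. Deleting row $i$ of $Z$ therefore lowers none of the other leverages. It does not raise the rank, so their total increase is at most $P_{ii}\le1$. Replacing one row thus moves the vector of leverages by at most $3$ in the $\ell^1$ norm, and it moves $v_n$ and the two truncated averages by at most $Cn^{-3/4}$.

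By the inequality of \cite{efronstein}, a symmetric function of $n$ i.i.d.\ variables that changes by at most $d$ when one variable is replaced has variance at most $nd^2/2$. Here this bound tends to zero. Hence $R_n-\bar R_n\pto0$ for some nonrandom matrices $\bar R_n$, which are bounded because $R_n=O_p(1)$.

The proof of Theorem~\ref{thm:main} applies along any subsequence. In case (b), along a subsequence with $\bar R_n\to R$ the limit law is $N_p(0,\Sigma_A+R)$. The assumed convergence forces $R=0$, so $\bar R_n\to0$.

In case (a), tightness of $\sqrt n\,\hat\delta$, Theorem~\ref{thm:lin} and \eqref{eq:bias} show that $s_n\Su/\sqrt n$ is bounded. Along a subsequence with $s_n\Su/\sqrt n\to\mu$ and $\bar R_n\to R$, the limit law of $\sqrt n\,\hat\delta$ is
\[
N_p\Big(-\frac{1-\alpha}{\alpha}\,\SV^{-1}\Theta\SV^{-1}\mu,\ \Sigma_0+R\Big).
\]
This equals $N_p(0,\Sigma_0)$ only if $\mu=0$ and $R=0$.
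\end{proof}

\end{document}
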